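# WHAT DOES A SMALL LOSS IDENTIFY IN A TRANSFORMER?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Identifiability theorems for deep transformers compare models that compute exactly the same function. Training delivers only a small loss, often in a model with surplus heads and neurons. We ask what a small loss determines in pre-norm decoders of any depth with RMSNorm, multi-head attention, rotary positions and SwiGLU. The loss is that of distillation from a generic teacher, on prompts with continuous noise whose length need only be logarithmic in the accuracy. First, every student of bounded norm with small loss agrees with the teacher *sublayer by sublayer*, after one rotation of the residual stream, on all inputs of all lengths. The error is a power of the loss, and neither the exponent nor the constant depends on the student's number of heads or neurons. Second, heads obey no such bound: if a layer has $H$ heads in the teacher and $H'$ in the student, their stability exponent is exactly $1/(H'-H+1)$. Third, patching, ablation and steering experiments on the residual stream replicate across all runs that reach a small loss.

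## 1 INTRODUCTION

Activation patching locates a computation at particular layers and positions of a model (Wang et al., 2023). Such a finding is most useful if it also holds in other models that have learned the same behavior. Anonymous (2027) makes this precise by separating claims about a checkpoint, about its function, and about the outcome of training. That paper identifies one attention layer from its exact function, bounds what a whole network can determine, and studies training runs empirically. Konda (2026b) proves exact identifiability of whole LLaMA-style decoders.

**From functions to runs.** Exact theorems do not reach the third kind of claim, because two runs never compute the same function. A continuity argument does not close the gap uniformly in model size. A student with more heads and neurons has more ways to imitate its teacher approximately, and it might divide the work among its layers quite differently. We prove that, at bounded norm, it cannot.

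**Contributions.**

- **Width-free stability of every sublayer** (Theorem 4.1). The distillation loss controls the distance between corresponding sublayers of teacher and student, at a Hölder rate that is uniform in the student's numbers of heads and neurons. Certain label-invariant moments of the heads are controlled at an almost Lipschitz rate, at every depth.
- **The sharp exponent for heads** (Theorem 4.2). Each surplus head lowers the exponent at which heads are recovered. So Theorem 4.1 cannot be obtained by first recovering the parameters.
- **Replication across runs** (Corollary 4.3). Interventions on residual streams and sublayer outputs have nearly the same effect in all low-loss students, on prompts of any length.

Section 3 sets up the model and Section 4 states the results. Appendix A contains the proofs.

## 2 RELATED WORK

**Exact identifiability.** Fefferman (1994) recovers generic deep tanh networks from their complex singularities. One attention layer is treated by Tran et al. (2025), Kim & Kim (2026) and Anonymous (2027). The closest result to ours is that of Konda (2026b). Under explicit assumptions, the exact function of a decoder on soft tokens determines its sublayers up to a rotation, even against wider networks. That proof isolates individual heads and neurons by residues at large input norm. It covers grouped-query teachers, which ours does not, and it leaves stability untreated.

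**Stability.** Kim & Kim (2026) prove a conditional Lipschitz bound for one layer with a known number of heads. Like them, we interpolate in the number of copies of a repeated token. Konda (2026a) uses Taylor expansions at zero to study the sensitivity of single-head stacks without skip connections. Our head-level argument adapts the moment comparisons used for over-fitted mixtures (Heinrich & Kahn, 2018; Wu & Yang, 2020). We know of no earlier stability bound for the hidden layers of a transformer that is uniform in width.

**Representations and mechanisms.** Final representations are linearly identifiable from exact output distributions (Roeder et al., 2021). A small KL divergence alone does not make them similar (Nielsen et al., 2025), and we work under a norm bound. Méloux et al. (2025) show that explanations of a behavior need not be unique. Petrov et al. (2024) observe that a prefix biases the output of an attention layer. Our proof uses an input prefix to control this bias separately in every layer.

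## 3 PRELIMINARIES

**Decoders.** Vectors are rows. For an array of tokens or a tuple of vectors, $\|\cdot\|$ is the largest Euclidean norm of a row. For a weight matrix it is the operator norm. We fold normalization gains into the weights that read them. The stabilizer $\varepsilon$ of RMSNorm is positive, so after rescaling the stream and weights the normalization is
$$\nu(x)=x/\sqrt{1+xx^\top}.$$
A prompt $Z$ has rows in $\mathbb R^v$, and ordinary tokens are one-hot rows. The decoder starts from $X=ZE$, with rows in $\mathbb R^d$. For $l=1,\dots,L$ it applies
$$X\leftarrow X+\mathrm{Att}_l(\nu(X)),\qquad X\leftarrow X+f_l(\nu(X)),$$
and it returns the logits $\nu(X)W_U$. We center the rows of $W_U$, which leaves the probabilities unchanged. Omitting the block index,
$$\mathrm{Att}(U)_i=\sum_h\sum_{j\le i}\mathrm{softmax}_j\big(u_iM_h(i-j)u_j^\top\big)\,u_jN_h,\qquad f(u)=\sum_b\mathrm{silu}(ug_b^\top)\,(up_b^\top)\,o_b .$$
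Here $N_h=W_h^VW_h^O$, and the query–key form at offset $\Delta$ is
$$M_h(\Delta)=\sum_{\omega\in\Omega}\omega^\Delta M_{h,\omega},\qquad M_{h,\bar\omega}=\overline{M_{h,\omega}} .$$
The set $\Omega$ consists of $\rho$ unit complex numbers, contains $1$, and is closed under conjugation. This covers full, partial and absent rotary embeddings.

**Budget.** Fix $d,v,L,\Omega$. The class $\mathcal T(B)$ contains the decoders, with *any* numbers of heads and neurons, in which each of
$$\|E\|,\quad \|W_U\|,\quad \sum_\omega\|M_{h,\omega}\|,\quad |g_b|,\quad \sum_h\|N_h\|,\quad \sum_b|p_b||o_b|$$
is at most $B$, in every block. A bound on the Euclidean norm of the parameter vector gives such a $B$ independently of width.

**Moments.** For $W=(W_\omega)\in(\mathbb C^d)^\Omega$, let $\bar W$ denote its component at $\omega=1$, and put $s_h(u,W)=\sum_\omega uM_{h,\omega}W_\omega^\top$. Write $W_{(\Delta)}=(\omega^\Delta W_\omega)_\omega$. The *lift* of a vector $w$ at offset $\Delta$ is $w_{(\Delta)}=(\omega^\Delta w)_\omega$, so that $s_h(u,w_{(\Delta)})=uM_h(\Delta)w^\top$. The $k$-th moment of a layer is
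$$K_k(u;W^1,\dots,W^k)=\sum_h\sum_{i=1}^k\Big(\prod_{j\ne i}s_h(u,W^j)\Big)\bar W^iN_h .$$
It is the $k$-th derivative at $W=0$ of $K(u,W)=\sum_he^{s_h(u,W)}\bar WN_h$. Its norm is the supremum over complex arguments of norm at most one, so $\|K_k\|\le kB^k$. The first moment is the summed value–output map $\bar N=\sum_hN_h$.

**Regular teachers.** Let $q_l$ be the symmetric bilinear map with $f_l(u)=q_l(u,u)+O(|u|^3)$. A decoder is *regular* if:

- **(R1)** $E$ and $W_U$ have rank $d$, and every $\bar N_l$ is invertible.
- **(R2)** For $l<L$, only scalar matrices $A$ satisfy $q_l(xA,y)=q_l(x,yA)$ for all $x,y$.
- **(R3)** For $l\ge2$, no real $\lambda\neq0$ has $\lambda\operatorname{spec}\bar N_l\subseteq\bigcup_{j<l}\operatorname{spec}\bar N_j$.
- **(R4)** In block $L$, the polynomial $\sum_h(uM_h(1)w^\top)\,wN_h$ is not identically zero.

**Proposition 3.1 (Regularity is generic).** *Let $v>d\ge3$. Suppose every block has more than $d$ neurons, and has $H$ heads with separate value projections of dimension $d_v\ge d/H$. Then all weights outside a proper algebraic subset are regular.*

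**The loss.** We draw random prompts $Z_1,Z_2,\dots$. We assume that, given the past, the law of each row is at least $c_0$ times Lebesgue measure on $[-r_0,r_0]^v$, for fixed $c_0,r_0>0$. Text from any source qualifies once independent Gaussian noise is added to its one-hot rows. For a teacher $\theta$, a student $\theta'$ and a training length $n_*$, set
$$\mathcal L=\sum_{i\le n_*}\mathbb E\,\mathrm{KL}\big(p_\theta(\cdot\mid Z_{\le i})\,\big\|\,p_{\theta'}(\cdot\mid Z_{\le i})\big),\qquad \eta=\sqrt{\mathcal L}+e^{-n_*}.$$

**Alignment.** Let $Q$ be an orthogonal polar factor of $E^+E'$, where $E^+$ is the pseudoinverse. To *align* the student is to rewrite it in the residual coordinates $x=x'Q^\top$. This preserves its function and its budget.

## 4 CONTRIBUTIONS

### 4.1 The loss identifies every sublayer, at any width

**Theorem 4.1 (Width-free stability).** *Let $\theta\in\mathcal T(B)$ be regular. There are $\alpha>0$ and $C$, depending only on $\theta,B,c_0,r_0$, such that the following holds for every $n_*$ and every aligned $\theta'\in\mathcal T(B)$.*

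*(i) For every block $l$ and every real array $X$, of any length,*
$$\|\mathrm{Att}_l(\nu(X))-\mathrm{Att}'_l(\nu(X))\|+\|f_l(\nu(X))-f'_l(\nu(X))\|\le C\eta^\alpha .$$

*(ii) For every $\beta<1$ there is $C_\beta$, depending on the same data and on $\beta$, such that*
$$\|E-E'\|+\|W_U-W_U'\|\le C_\beta\,\eta^\beta,\qquad \|K_{l,k}-K'_{l,k}\|\le C_\beta^{\,k}\,\eta^\beta\quad\text{for all } l \text{ and } k\ge1 .$$

The student need not be regular. It may have duplicated, cancelling or dead units. Some condition on the teacher is necessary: if $\mathrm{Att}_l$ and $f_{l-1}$ vanish, then $f_l$ can be moved to block $l-1$ without changing the function.

*Proof idea (Appendices A.2–A.7).* A prefix of $n$ zero tokens stays zero and acts as an attention sink in every head. A small perturbation of the prefix is averaged once more by each block, and the iterated averages can be prescribed independently. So an input perturbation can move the sink *in one chosen layer*. This is an internal intervention on which teacher and student must agree.

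Extrapolating to $n=\infty$ turns these interventions into steering vectors, which separate the MLPs. We then remove attention layers from the top down. The response of a layer to its sink and to $k$ further tokens is $\pm k!\,K_{k+1}$, plus a correction because the two networks feed that layer different states. The correction involves only lower moments, and its combinatorial factor is again $k!$. Errors therefore grow only geometrically in $k$, which is what a Hölder bound requires. No step separates two heads or two neurons.

### 4.2 Surplus heads decide the rate for heads

Let $\mathbf M_h=(M_{h,\omega})_\omega$, with norm $\sum_\omega\|M_{h,\omega}\|$. The measure $\mu=\sum_h\delta_{\mathbf M_h}N_h$ is the rotary version of the invariant of Anonymous (2027). Define
$$\operatorname{dist}(\mu,\mu')=\sup\Big\{\Big\|\int\varphi\,d(\mu-\mu')\Big\|:\ |\varphi|\le1,\ \operatorname{Lip}\varphi\le1\Big\}.$$

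**Theorem 4.2 (Sharp exponent for heads).** *In Theorem 4.1, suppose block $l$ of the teacher has $H\ge2$ heads with distinct forms and non-zero $N_h$. Suppose block $l$ of the student has at most $H'$ heads, where $H'\ge H$. Then for every $\beta<1$,*
$$\operatorname{dist}(\mu_l,\mu_l')\le C_{\beta,H'}\ \eta^{\beta/(H'-H+1)} .$$
*If $H'=H$ and $\eta$ is small, the pairs $(\mathbf M_h,N_h)$ match under a permutation to within $O(\eta^\beta)$. For $B$ large enough in terms of $\theta$ and $H'$, no exponent above $1/(H'-H+1)$ is valid.*

### 4.3 Consequences for interpretability claims

An *experiment* consists of a fixed number of forward passes on ordinary token prompts of arbitrary lengths. Each residual stream or sublayer output may be overwritten by a Lipschitz function of the arrays computed so far. Patching, mean ablation, steering and projection onto a subspace are all of this form.

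**Corollary 4.3 (What replicates).** *In Theorem 4.1, all residual streams, sublayer outputs and logits of an experiment agree between teacher and aligned student to within $C\eta^\alpha$. The constant also depends on the number of passes and the Lipschitz constant, but not on the prompts. Hence two aligned students agree with each other to within $C(\eta_1^\alpha+\eta_2^\alpha)$, however they were trained.*

In particular, the loss determines the inner products between residual vectors, on prompts of every length. Anonymous (2027) shows that a pre-norm model can determine no more about these vectors. The corollary attains that bound, and does so stably.

The results also separate levels of description. Findings about layers and positions replicate at a rate independent of width. Findings about individual heads require a higher accuracy, in the worst case, with every surplus head.

## 5 LIMITATIONS AND CONCLUSION

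**Limitations.** Teacher and student share their depth, residual dimension, stabilizer and rotary frequencies. Condition (R1) excludes grouped-query teachers whose value projections have total dimension below $d$. We do not treat biases, learned sinks, QK-normalization or normalization of sublayer outputs. The loss is a population loss, and the proof needs the noise in the prompts to reach small inputs. The constants depend on the teacher, may grow rapidly with its size, and give no numerical guarantee for a released checkpoint. We do not determine the best $\alpha$.

**Conclusion.** At bounded norm, a student cannot fit a generic teacher closely while dividing the computation differently among its layers, however many heads and neurons it has. Extra width can obscure the individual heads, but the sublayers and the effects of intervening on them remain stably identified.

## A PROOFS

### A.1 Proposition 3.1

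Each $\bar N_l$ ranges over all $d\times d$ matrices. Conditions (R1) and (R4) therefore fail only on proper algebraic subsets.

Condition (R2) says that a linear system in $A$ has maximal rank, so one example suffices. With $d+1$ neurons we can make three coordinates of $q_l(x,x)$ equal to $\sum_ax_a^2$, $\sum_aax_a^2$ and $(\sum_ax_a)^2$. These force $A$ to be symmetric, then diagonal, then scalar.

For (R3), list the eigenvalues $\xi_i$ of $\bar N_l$ and the eigenvalues $\zeta_a$ of the earlier $\bar N_j$. If (R3) fails, the product of all $\xi_i\zeta_b-\xi_j\zeta_a$ with $i\ne j$ vanishes. This product is symmetric in each list, so it is a polynomial in the matrix entries. It is non-zero for generic diagonal matrices. □

### A.2 From the loss to uniform closeness

Constants $C,c,r$ may depend on $\theta,B,c_0,r_0$ and on the exponent $\beta$ under discussion. They never depend on the student, on $\eta$ or on a length. The upper bounds to be proved are trivial when $\eta$ is bounded below, so we take $\eta$ small.

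A family of holomorphic maps is *bounded* if its members are defined and uniformly bounded on a common complex ball $\|X\|\le r_1$. Decoders in $\mathcal T(B)$, at all lengths, form a bounded family. Indeed,
$$\Big|\sum_je^{s_j}\Big|\ge\cos(1)\sum_j|e^{s_j}|\qquad\text{whenever all }|\operatorname{Im}s_j|\le1,\tag{1}$$
so each sublayer maps a small ball into a ball at most $C$ times larger.

Write $\phi\approx\psi$ if for every $\beta<1$ there are $r,C>0$ such that $\|\phi-\psi\|\le C\eta^\beta$ at all complex arguments of norm at most $r$ and total length at most $r\log(1/\eta)$. When there is a prefix length $n$ and a text length $m$, we consider only $m\le rn$.

Among bounded families, $\approx$ is preserved by:

- sums, products, and composition with inner maps that fix $0$;
- differentiation, by Cauchy's estimate, and integration along rays;
- local inversion of maps that fix $0$ and have derivative within $1/2$ of the identity.

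These operations are uniform in the length for our row norm. Factors polynomial in the length are absorbed by lowering $\beta$.

We use the two-constants theorem (Ransford, 1995, §4.3), applied to the subharmonic function $\log\|\phi\|$. Let $\phi$ be a Banach-valued holomorphic function on a bounded plane domain with $\|\phi\|\le C$. Suppose its boundary values have norm at most $a\le C$ on a set of harmonic measure $w$ seen from $\zeta_0$. Then $\|\phi(\zeta_0)\|\le a^wC^{1-w}$.

**Lemma A.1.** *The difference $\phi(Z)$ of the two logit vectors at the last position satisfies $\phi\approx0$.*

*Proof.* On real inputs all probabilities are at least $e^{-2B}/v$, and the logits are centered. Pinsker's inequality gives $\mathbb E|\phi(Z_{\le n})|\le C\eta$ for $n\le n_*$, and $n_*\ge\log(1/\eta)$.

Choose $r_1\le r_0$ so that $\phi$ is bounded on complex arrays with entries of modulus at most $r_1$. Let $Z$ be real of length $n$ with entries in $[-r_1/3,r_1/3]$, and let $Y$ be uniform on the same cube. For $\kappa\le\zeta\le1$, comparison of densities gives
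$$\mathbb E|\phi(Z+\zeta Y)|\le(C/\kappa)^{nv}\eta .$$
Apply the two-constants theorem to the $L^1$-valued map $\zeta\mapsto\phi(Z+\zeta Y)$ on the disc of radius $2$ slit along $[\kappa,1]$. The harmonic measure of the slit seen from $0$ tends to $1$ as $\kappa\to0$. Choosing first $\kappa$ and then $r$ small, we get $|\phi(Z)|\le C\eta^\beta$ for $n\le r\log(1/\eta)$.

For complex $Z=Z'+\mathrm iZ''$ of norm at most $r$, apply the theorem to $\phi(Z'+\zeta Z'')$ on the upper half-disc of radius $r_1/(3r)-1$. The harmonic measure of the diameter seen from $\mathrm i$ tends to $1$ as $r\to0$. □

### A.3 A prefix controls a sink in every layer

Take a text $X$ with $m$ rows, weights $t\in\mathbb C^m$ and a tuple $V\in(\mathbb C^d)^\Omega$. With $u_j=\nu(x_j)$ and $s^h_{ij}=u_iM_h(i-j)u_j^\top$, put
$$a(X;t,V)_i=\sum_h\frac{\bar V+\sum_{j\le i}t_je^{s^h_{ij}}u_j}{1+s_h(u_i,V_{(i)})+\sum_{j\le i}t_je^{s^h_{ij}}}\,N_h.\tag{2}$$
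The *reduced network* acts on the text alone, with attention sublayer $l$ replaced by $a_l(\cdot\,;t,V^l)$. It is a bounded family on $\|X\|,|t|_1,\|V^l\|\le r_1$, for a suitable $r_1$. We write $t=1/n$ when all weights equal $1/n$.

Let $\mathsf A$ be the $n\times n$ averaging matrix, $(\mathsf AP)_i=\frac1i\sum_{j\le i}P_j$. Define
$$\Lambda_l(z)=(I+z\bar N_1)\cdots(I+z\bar N_l)=\sum_{k\le l}\Lambda_{l,k}z^k,\qquad \Lambda_0=I .$$
The next lemma holds for any holomorphic normalization of the form $x+O(|x|^3)$.

**Lemma A.2 (Prefix control).** *(a) Prepend $\sigma P$ to the stream $X$, where $P\in\mathbb C^{n\times d}$. Up to $O(\sigma^2)$, the text rows evolve as in the reduced network with $t=1/n$ and*
$$V^l=\sigma\sum_{k<l}Y^k\Lambda_{l-1,k},\qquad Y^k_\omega=\frac1n\sum_{j=1}^n\omega^{n-j}(\mathsf A^kP)_j .$$
*(b) If $n\ge L(\rho+1)$, any $Y^0,\dots,Y^{L-1}$ are attained by some $P$ with $\|P\|\le Cn^c\max_k\|Y^k\|$. This $P$ does not depend on the network.*

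*Proof.* (a) Within the prefix, scores and MLP outputs are $O(\sigma^2)$. The first-order prefix entering block $l$ therefore satisfies $P^{l+1}=P^l+\mathsf AP^l\bar N_l$, which gives $P^l=\sum_k\mathsf A^kP\Lambda_{l-1,k}$. Up to $O(\sigma^2)$, the prefix contributes $n\bar V^l$ to a head's numerator at text row $i$, and $n+n\,s_h(u_i,V^l_{(i)})$ to its denominator. Dividing both by $n$ gives (2).

(b) Let $\mathbf e_\omega=(\omega^{-j})_{j\le n}$. It suffices to show that the matrix with columns $(\mathsf A^\top)^k\mathbf e_\omega$, for $k<L$ and $\omega\in\Omega$, has smallest singular value at least $n^{-c}/C$. The inverse $\mathsf D$ of $\mathsf A^\top$ is $(\mathsf Dy)_j=j(y_j-y_{j+1})$, with $y_{n+1}=0$, and has norm at most $2n$. Multiplying by $\mathsf D^{L-1}$, we may consider the vectors $\mathsf D^k\mathbf e_\omega$, $k<L$, instead.

For $\omega\ne1$ and $j\le n-L$, the entry $(\mathsf D^k\mathbf e_\omega)_j$ is $\omega^{-j}$ times a polynomial in $j$. This polynomial has degree exactly $k$ and does not depend on $n$. For $k\ge1$, the vector $\mathsf D^k\mathbf e_1$ is supported on the last $k$ coordinates, and has a non-zero integer entry at $n-k+1$.

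Let $y=\sum c_{k,\omega}\mathsf D^k\mathbf e_\omega$. A non-zero sum $\sum_\omega\omega^{-j}p_\omega(j)$ with $\deg p_\omega<L$ satisfies a linear recurrence of order $L\rho$, so it cannot vanish at $L\rho$ consecutive integers. Hence the first $L\rho$ coordinates of $y$ bound $c_{0,1}$ and all $c_{k,\omega}$ with $\omega\ne1$, uniformly in $n$. Back-substitution in the last $L-1$ coordinates bounds the remaining coefficients by $Cn^c|y|$. □

### A.4 Extrapolating to an infinite prefix

Let $J\subseteq\{1,\dots,m-1\}$ have size $k$, and choose vectors $w_j$, $j\in J$, of norm at most one. Write $\partial_{t_J}=\prod_{j\in J}\partial/\partial t_j$, and write $\partial_{x_J}$ for the product of the derivatives in $x_j$ along $w_j$. Let $\mathcal D_Jg(x)$ be the value of $\partial_{x_J}\partial_{t_J}g$ at $t=0$, $x_1=\dots=x_{m-1}=0$, $x_m=x$.

**Lemma A.3 (Extrapolation).** *Let $g(X,t)$ be a bounded family with $g\approx0$ at $t=1/n$. Suppose that, for $j<m$, $g$ does not depend on $x_j$ when $t_j=0$. Then for every $\beta<1$ there are $r,C$ such that*
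$$|\mathcal D_Jg(x)|\le C^{k+1}k!\,\eta^\beta\qquad\text{for all }J,\quad |x|\le r,\quad m\le r\log(1/\eta).$$
*In particular, for $m=1$ we have $g(x,0)\approx0$.*

*Proof.* Fix $\beta_1\in(\beta,1)$, and let $r\le\min(r_1,1)$ be given by the hypothesis for $\beta_1$. Put
$$\gamma=\min\big(r/4,\ (\beta_1-\beta)/6\big),\qquad q=\lceil\gamma\log(1/\eta)\rceil,$$
and let $m\le\frac12re^{-1/\gamma}q$. The hypothesis then applies to every $n\in[q,2q)$.

The function $\partial_{x_J}g$ vanishes on each hyperplane $t_j=0$ with $j\in J$. At $t=(\tau,\dots,\tau)$ and the rows specified above, it therefore equals $\tau^k\psi(\tau)$, where $\psi$ is holomorphic and $\psi(0)=\mathcal D_Jg(x)$. Cauchy's estimate and the maximum principle give
$$|\psi|\le Cr^{-k}q^k\ \text{ on }|\tau|\le r/m,\qquad |\psi(1/n)|\le Cr^{-k}(2q)^k\eta^{\beta_1}.$$

Interpolate $\psi$ at the $q$ points $1/n$. The Lagrange weights at $0$ are $\prod_{n'\ne n}n/(n-n')$, and their moduli sum to at most $(4q)^{q-1}/(q-1)!\le e^{4q}$. Hermite's contour formula on $|\tau|=r/m$ bounds the remainder by $(2m/(rq))^q\sup|\psi|\le\eta\sup|\psi|$. Since $(2q)^k\le k!\,e^{2q}$,
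$$|\psi(0)|\le Cr^{-k}k!\,e^{6q}\eta^{\beta_1}\le C^{k+1}k!\,\eta^\beta .$$
Decreasing $r$ gives the stated range of $m$. □

### A.5 Embeddings, MLPs and summed value maps

**A common frame.** Apply Lemmas A.1 and A.3 to prompts made of $n$ zero rows and one row $z$. At $t=0$ attention vanishes, and the MLPs have no linear term. Comparing terms linear in $z$ gives $EW_U\approx E'W_U'$.

Put $T=E^+E'$. Then $TW'_U\approx W_U$. By (R1), $T$ has a bounded inverse and $E'T^{-1}\approx E$.

Until Appendix A.7 we write the student in the coordinates $x=x'T^{-1}$. It has the same form as before and a uniformly bounded budget, but its normalization is
$$\nu'(x)=x/\sqrt{1+x\Gamma x^\top},\qquad\Gamma=TT^\top .$$
The prompt $XE^+$ now gives both networks the input stream $X$. By Lemma A.1, (R1) and causality, their normalized final streams satisfy $\approx$ at every position.

Set $G_l(x)=x+f_l(\nu(x))$ for $l<L$, and $G_L(x)=\nu(x+f_L(\nu(x)))$. Each map fixes $0$ and has derivative $I$ there. Let $\mathbb F$ be the output of the reduced network after $G_L$, and let $\partial_l$ denote the derivative in $V^l$ when all sinks are zero. Primes denote the student's versions. Lemma A.2 and Cauchy's estimate in $\sigma$ give, at $t=1/n$ and for $0\le k<L$,
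$$\mathbb F\approx\mathbb F',\qquad\sum_{l>k}\partial_l\mathbb F[Y\Lambda_{l-1,k}]\approx\sum_{l>k}\partial_l\mathbb F'[Y\Lambda'_{l-1,k}].\tag{3}$$

**Lemma A.4.** *For every $l$, $G_l\approx G_l'$ and $\bar N_l\approx\bar N_l'$.*

*Proof.* Write $G_{\le l}=G_l\circ\dots\circ G_1$, and let Jacobians act from the right. Define matrix polynomials in $z$ by $\Pi_0=I$ and
$$\Pi_l(z,x)=\big(\Pi_{l-1}(z,x)+\Lambda_l(z)-\Lambda_{l-1}(z)\big)\,DG_l(G_{\le l-1}(x)).$$
Then $\Pi_l(z,0)=\Lambda_l(z)$ and $\Pi_l(0,x)=DG_{\le l}(x)$. The coefficient of $z^l$ is $\Lambda_{l,l}\,DG_l(G_{\le l-1}(x))$.

By Lemma A.3, the relations (3) hold for $m=1$ at $t=0$. There $\mathbb F=G_{\le L}$, and to first order sink $l$ adds $\bar V^l\bar N_l$ before $G_l$. Since $\Lambda_l-\Lambda_{l-1}=z\Lambda_{l-1}\bar N_l$, these relations imply $\Pi_L\approx\Pi_L'$.

Suppose $\Pi_l\approx\Pi'_l$. Setting $x=0$ gives $\Lambda_l\approx\Lambda'_l$. As $\Lambda_{l,l}$ is invertible, the top coefficient gives $DG_l(G_{\le l-1})\approx DG'_l(G'_{\le l-1})$. Cancelling this factor,
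$$\Pi_{l-1}-\Lambda_{l-1}\approx\Pi'_{l-1}-\Lambda'_{l-1}.\tag{4}$$
Setting $z=0$ and integrating gives $G_{\le l}\approx G'_{\le l}$ and $G_{\le l-1}\approx G'_{\le l-1}$. Hence $G_l\approx G'_l$. If $l=1$, then $\Lambda_1\approx\Lambda_1'$ finishes the proof.

Let $l\ge2$, $S=\Lambda_{l-1,l-1}$ and $S'=\Lambda'_{l-1,l-1}$. Since $S'\bar N'_l\approx S\bar N_l$, both $S'$ and $\bar N'_l$ have bounded inverses. The part of (4) of degree $l-1$ in $z$ and degree one in $x$ is
$$q_{l-1}(yS,x)\approx q'_{l-1}(yS',x).$$
Put $A=S'^{-1}S$. The symmetry of $q'_{l-1}$ gives $q_{l-1}(yA,x)\approx q_{l-1}(y,xA)$. By (R2), $A\approx\lambda I$ for a real $\lambda$ in a fixed compact subset of $\mathbb R\setminus\{0\}$. Thus $\bar N_l'\approx A\bar N_l\approx\lambda\bar N_l$.

For a matrix $\Xi$, write $\Lambda_l\langle\Xi\rangle=\sum_k\Lambda_{l,k}\Xi^k$. The factorization of $\Lambda'_l$ gives $\Lambda'_l\langle-\bar N_l'^{-1}\rangle=0$. With $\Xi=-(\lambda\bar N_l)^{-1}$ we obtain
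$$0\approx\Lambda_l\langle\Xi\rangle=(1-\lambda^{-1})\,\Lambda_{l-1}\langle\Xi\rangle .$$
If $\Lambda_{l-1}\langle\Xi\rangle$ were zero, applying it to right eigenvectors of $\Xi$ would show that every eigenvalue of $\Xi$ is a root of $\det\Lambda_{l-1}$. This contradicts (R3). By compactness in $\lambda$, the norm of $\Lambda_{l-1}\langle\Xi\rangle$ is bounded below, so $\lambda\approx1$.

Therefore $\bar N_l\approx\bar N'_l$, and dividing power series gives $\Lambda_{l-1}\approx\Lambda'_{l-1}$. Now (4) gives $\Pi_{l-1}\approx\Pi'_{l-1}$, and the induction continues. □

The system (3) is triangular, with invertible diagonal blocks $\Lambda_{l-1,l-1}$. Lemma A.4 therefore gives
$$\partial_l\mathbb F\approx\partial_l\mathbb F'\qquad\text{at }t=1/n,\text{ for each }l\text{ separately}.\tag{5}$$

### A.6 Attention layers

Fix one block. Write $a(X,t)$ for (2) at $V=0$, and $R(X,t)$ for its derivative in a direction $V$ with $\|V\|\le1$. On a small ball, $\|Da'\|\le C|t|_1\le\frac12$. So
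$$\Phi=(\mathrm{id}+a')^{-1}\circ(\mathrm{id}+a)$$
is a bounded family. All these maps are *local*: if $t_j=0$, no row other than $j$ depends on $x_j$. For $\Phi$ this follows from uniqueness of the fixed point that defines the inverse.

**Lemma A.5 (One layer).** *Suppose $\bar N\approx\bar N'$, and $R\approx R'\circ\Phi$ at $t=1/n$. Then for every $\beta<1$ there are $r,C$ such that, for all $k\ge1$, $|x|\le r$ and $\|W^i\|\le1$,*
$$\big|K_k(\nu(x);W^1,\dots,W^k)-K'_k(\nu'(x);W^1,\dots,W^k)\big|\le C^k\eta^\beta.\tag{6}$$

*Proof.* **Coefficients.** Let $J\subseteq\{1,\dots,i-1\}$ have size $k\ge1$, and put $W=\sum_{j\in J}(u_j)_{(i-j)}$. Expanding the denominator of (2) gives, at $t=0$,
$$\partial_{t_J}a_i=(-1)^{k-1}(k-1)!\,K(u_i,W),\qquad\partial_{t_J}R_i=(-1)^kk!\,D_WK(u_i,W)[V_{(i)}].$$
Differentiate once in each $x_j$, $j\in J$, at $x_j=0$. With $\mathbf w=((w_j)_{(i-j)})_{j\in J}$,
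$$\partial_{x_J}\partial_{t_J}a_i=(-1)^{k-1}(k-1)!\,K_k(u_i;\mathbf w),\qquad\partial_{x_J}\partial_{t_J}R_i=(-1)^kk!\,K_{k+1}(u_i;\mathbf w,V_{(i)}).\tag{7}$$

Apply Lemma A.3 to $g=R_m-R'_m\circ\Phi$. Take its $r$, and set $m=\lfloor r\log(1/\eta)\rfloor$. For $k\le m$, let $e_k$ be the supremum of the left side of (6) over the following arguments: $|x|\le r$; any $W^k$ of norm at most one; and $W^1,\dots,W^{k-1}$ that are lifts of vectors of norm at most one, at distinct offsets in $\{1,\dots,m-1\}$. By hypothesis $e_1\le C\eta^\beta$.

**The correction is linear in $a-a'$.** Let $\xi=\Phi(X)-X$, and let brackets denote averages over the segment from $X$ to $\Phi(X)$. Then
$$(I+[Da'])\,\xi=a(X)-a'(X),\qquad R'_m(\Phi(X))-R'_m(X)=[DR'_m]\,\xi .$$
Hence
$$g=(R_m-R'_m)-\sum_{j\le m}(a-a')_j\,\Psi_j,\tag{8}$$
where $\Psi_j(X,t)$ is the block of $[DR'_m](I+[Da'])^{-1}$ that acts on row $j$. These blocks form a bounded family with three properties:

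1. $\Psi_j=0$ when $j<m$ and $t_j=0$, since row $j$ then influences no other row.
2. $\Psi_m=0$ when $t=0$, since $R'_m=\bar V\bar N'$ is then constant.
3. $\Psi_j$ does not depend on $x_p$ when $t_p=0$ and $p\notin\{j,m\}$, since the rows other than $p$ then form a closed system.

**The recursion.** Let $|J|=k$ with $1\le k<m$. Apply $\partial_{t_J}$ at $t=0$ to the sum in (8). By Leibniz's rule we get terms
$$\partial_{t_{J'}}(a-a')_j\cdot\partial_{t_{J\setminus J'}}\Psi_j,\qquad J'\subseteq J .$$
Recall that $a=a'=0$ at $t=0$. By this, properties 1 and 2, and causality, such a term vanishes unless
$$\emptyset\ne J'\subsetneq J,\qquad j\in(J\setminus J')\cup\{m\},\qquad J'\subseteq\{1,\dots,j-1\}.$$

Put $k'=|J'|$ and $k''=k-k'$. By property 3, the derivatives $\partial_{x_{J'}}$ act only on the first factor. By (7), they turn it into a function of $x_j$ alone, bounded by $k'!\,e_{k'}$ on $|x_j|\le r$. Bound the derivatives indexed by $p\in J\setminus J'$ by Cauchy's estimate on $|x_p|\le r$, $|t_p|\le r/k''$. They cost a factor $C(k''/r^2)^{k''}\le C^{k''}k''!$.

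For each $k'$ there are at most $\binom k{k'}(k''+1)$ pairs $(J',j)$. After applying $\mathcal D_J$, the sum in (8) is thus bounded by $k!\sum_{k'=1}^{k-1}C^{k-k'}e_{k'}$. Combine this with (7) and Lemma A.3, and divide by $k!$:
$$e_{k+1}\le C^{k+1}\eta^\beta+\sum_{k'=1}^{k-1}C^{k-k'}e_{k'} .$$
Taking $C\ge1$, induction gives $e_k\le(3C)^k\eta^\beta$ for $k\le m$.

**General arguments.** By Vandermonde inversion, any $W$ with $\|W\|\le1$ is a sum of $\rho$ lifts of bounded vectors at any $\rho$ consecutive offsets. The bound is independent of the starting offset because $|\omega|=1$. If $\rho k<m$, use disjoint blocks of offsets for $W^1,\dots,W^k$. Multilinearity then gives (6).

If $\rho k\ge m$, then $k\ge c\log(1/\eta)$. The a priori bound $C^k$ is then at most $(Ce^{1/c})^k\eta$, which again gives (6). □

**Lemma A.6 (Moments control attention).** *Feed two attention layers the same array $U$, and multiply all scores by $\lambda$. In the difference of their outputs, the coefficient of $\lambda^{k-1}$ has norm at most $2^k\|K_k-K_k'\|\,\|U\|^{2k-1}$, at every length.*

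*Proof.* Fix row $i$, and let $W=(u_j)_{(i-j)}$ for a uniformly random $j\le i$. With $s=s_h(u_i,W)$, head $h$ returns $\mathbb E[e^{\lambda s}\bar W]N_h/\mathbb E[e^{\lambda s}]$. Its coefficient of $\lambda^{k-1}$ is the joint cumulant of $k-1$ copies of $s$ and one copy of $\bar WN_h$, divided by $(k-1)!$. By the moment–cumulant formula, the sum over heads is
$$\frac1{k!}\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\ \mathbb E\,K_k\big(u_i;W^{\pi(1)},\dots,W^{\pi(k)}\big).$$
Here $\pi$ runs over partitions of $\{1,\dots,k\}$, and there is one independent copy of $W$ for each block. The number of ordered partitions is $\sum_\pi|\pi|!\le2^kk!$, which gives the bound. □

### A.7 Proof of Theorem 4.1

**Removing the blocks.** Let $\mathbb X_l$ and $\mathbb F_l$ be the reduced streams just before and just after attention $l$, at $t=1/n$. We prove by downward induction that
$$\mathbb F_l\approx\mathbb F'_l,\qquad\partial_j\mathbb F_l\approx\partial_j\mathbb F'_l\quad(j\le l).\tag{9}$$
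For $l=L$, this follows from (3) and (5) by inverting $G_L\approx G_L'$.

Assume (9). Its first part gives $\mathbb X'_l\approx\Phi\circ\mathbb X_l$. The case $j=l$ gives $R\circ\mathbb X_l\approx R'\circ\mathbb X'_l$. The map $\mathbb X_l$ is a composition of maps with bounded local inverses, so $R\approx R'\circ\Phi$. Lemma A.5 now gives (6) for block $l$.

When $l=L$, this also identifies the normalization. By (R4), some lift $W$ makes the linear map $\ell(x)=K_2(x;W,W)$ non-zero. By (6),
$$\ell(x)(1+xx^\top)^{-1/2}\approx\ell'(x)(1+x\Gamma x^\top)^{-1/2}.$$
The linear terms give $\ell\approx\ell'$. The cubic terms then give $x(\Gamma-I)x^\top\,\ell(x)\approx0$. Multiplication by the fixed non-zero $\ell$ is injective on quadratic forms, so $\Gamma\approx I$ and $\nu'\approx\nu$.

For this and every lower block, we may therefore replace $\nu'$ by $\nu$ in (6), at a cost of $C^k\eta^\beta$. The moments are homogeneous in $u$, and $\nu$ is invertible near $0$. Hence
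$$\|K_{l,k}-K'_{l,k}\|\le C^k\eta^\beta\qquad(k\ge1).\tag{10}$$

At $t=1/n$ and $V=0$, formula (2) is ordinary attention after $n$ zero rows. Summing the series of Lemma A.6 on a small ball gives $a_l\approx a_l'$. Inverting $\mathrm{id}+a_l$ and then $G_{l-1}$ in (9), and using the chain rule, yields (9) for $l-1$. Thus (10) holds in every block. Lemma A.4 and $\nu\approx\nu'$ also give $f_l\approx f'_l$ for every $l$.

**Part (ii).** We have $T=\Gamma^{1/2}Q\approx Q$. Passing from the frame $T$ to the frame $Q$ changes $K'_{l,k}$ by at most $C^k\|\Gamma-I\|$. It preserves the relations $\approx$ for the embeddings, unembeddings and MLPs. This proves (ii).

**Part (i).** Let $U=\nu(X)$ be real, so $\|U\|\le1$. Let $\phi(\lambda)$ be the difference of the two attention outputs with scores multiplied by $\lambda$. By (1), $\phi$ is holomorphic and bounded by $4B$ on the rectangle $|\operatorname{Re}\lambda|<2$, $|\operatorname{Im}\lambda|<1/B$. By (ii) with $\beta=\frac12$ and Lemma A.6, $\|\phi\|\le C\eta^{1/2}$ on a small fixed disc about $0$. The two-constants theorem on the rectangle minus this disc gives $\|\phi(1)\|\le C\eta^\alpha$. The rectangle and the disc do not depend on $X$, on its length or on the student.

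For the MLPs, take $\phi(\lambda)=f_l(\lambda u)-f'_l(\lambda u)$. The poles of $\mathrm{silu}$ are odd multiples of $\mathrm i\pi$, so $\phi$ is uniformly bounded on the same rectangle. It is $O(\eta^{1/2})$ on a fixed disc because $f_l\approx f'_l$. The same argument applies. □

### A.8 Corollary 4.3

The map $\nu$ is bounded and Lipschitz on $\mathbb R^d$. Softmax is Lipschitz from $\ell_\infty$ to $\ell_1$, with a constant independent of length. So every teacher sublayer is Lipschitz in $\|\cdot\|$, uniformly in length.

The embedded prompts differ by $O(\eta^\alpha)$, by Theorem 4.1(ii). Each sublayer, overwrite or readout multiplies the largest discrepancy so far by a constant and adds at most $C\eta^\alpha$. The number of such steps is fixed. The statement about two students follows from the triangle inequality. □

### A.9 Theorem 4.2

Constants may now depend on $H'$. Put $p=H'-H+1$, and call the points of $\operatorname{supp}\mu\cup\operatorname{supp}\mu'$ atoms.

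**Reduction to a line.** Take $u$ real and $W_{\bar\omega}$ conjugate to $W_\omega$, so that $s(\mathbf M)=\sum_\omega uM_\omega W_\omega^\top$ is real. For $\|\mathbf M\|=1$, this is a non-zero bilinear form in $(u,W)$. By compactness, the fraction of the unit balls on which $|s(\mathbf M)|\le c$ tends to zero with $c$, uniformly in $\mathbf M$. A union bound gives one pair $(u,W)$ such that
$$|s(\mathbf M)-s(\mathbf M')|\ge c\|\mathbf M-\mathbf M'\|\qquad\text{for all atoms }\mathbf M,\mathbf M'.$$
This persists, with $c/2$, when $\bar W$ is moved by a small fixed amount along any coordinate. It therefore suffices to bound $\bar W\int\varphi\,d(\mu-\mu')$ for each such $W$, and then to subtract. Theorem 4.1(ii) gives
$$\Big|\bar W\int s^k\,d(\mu-\mu')\Big|\le C\eta^\beta\qquad(0\le k<H+H').\tag{11}$$

**Interpolation.** Let $b\ge2$, and suppose that every set of more than $b$ atoms has diameter at least a fixed $\gamma>0$. On the atoms, $\varphi$ is a bounded Lipschitz function of $s$. Extend it to $\mathbb R$ and mollify at scale $\tau\le1$, which changes it by $O(\tau)$.

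The derivative bounds show that divided differences of the mollified function on at most $b$ nodes are $O(\tau^{2-b})$. The same bound follows for larger sets by the divided-difference recursion applied to the two extreme nodes, which are at least $c\gamma/2$ apart. So the interpolating polynomial has coefficients $O(\tau^{2-b})$. By (11),
$$\operatorname{dist}(\mu,\mu')\le C(\tau+\tau^{2-b}\eta^\beta),\qquad\text{and hence}\qquad\operatorname{dist}(\mu,\mu')\le C\eta^{\beta/(b-1)}.\tag{12}$$

For $b=H+H'$ the supposition is vacuous, so the distance tends to zero with $\eta$. Let $4\gamma$ be the least distance between teacher forms. Since every $N_h\neq0$, for small $\eta$ each ball of radius $\gamma$ about a teacher form contains a student form. A set of diameter below $\gamma$ meets at most one of these balls. It thus contains at most one teacher form and at most $H'-(H-1)=p$ student forms. Taking $b=p+1$ in (12) proves the upper bound.

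If $H'=H$, each ball contains exactly one student head. Testing with a cutoff around the ball bounds the error in $N_h$. Testing with the cutoff times the distance to $\mathbf M_h$ bounds the error in the form.

**Sharpness.** Choose a teacher head $(\mathbf M,N)$ with $\mathbf M\ne0$. Replace it by the $p$ heads
$$\Big((1-j\tau)\mathbf M,\ (-1)^{j+1}\tbinom pjN\Big),\qquad j=1,\dots,p .$$
This student has $H'$ heads in block $l$ and is aligned. It lies in $\mathcal T(B)$ for large $B$ and small $\tau$.

The change in the layer's output is a $p$-th finite difference, with step $\tau$, in the factor $\lambda$ multiplying the scores. By (1) and Cauchy's estimate, it is $O(\tau^p)$, uniformly in the input and its length. By the Lipschitz bounds of Appendix A.8, so is the change in the logits. With $n_*=\lceil p\log(1/\tau)\rceil$ we get $\eta=O\big(\tau^p\sqrt{\log(1/\tau)}\big)$.

A tent function of height $\tau\|\mathbf M\|$ centered at $\mathbf M$ shows that $\operatorname{dist}(\mu,\mu')\ge\tau\|\mathbf M\|\|N\|$ for small $\tau$. Letting $\tau\to0$ rules out every exponent above $1/p$. □
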